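# Stochastic Complexity and the Worst Case of the Newton Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic complexity of a singular learning machine grows like $\lambda\log n$. Yamazaki, Aoyagi and Watanabe proposed to find $\lambda$ by changing the coordinates of the parameter and reading the Newton diagram of the Kullback information. In this paper, we determine how accurate such a method can be. We consider a real analytic Kullback information of $d\ge3$ parameters, at an interior true parameter where the prior is positive. In the best analytic coordinates, the worst-case ratio of the value read from the diagram to $\lambda$ is exactly $d/2$, and the worst-case difference is exactly $(d-2)/4$. A linear change and one substitution of degree two (three if $d=3$) already guarantee this ratio. The ratio can exceed $(d+2)/3$ only if the lowest-order part of the Kullback information is divisible by a high power of a quadratic form. If that form has rank $\rho\ge4$, the worst-case ratio is exactly $(2d+\rho)/6$. These worst cases are approached by identifiable machines.

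## 1. Introduction

Layered networks and mixture models have degenerate Fisher information matrices, so BIC does not describe their marginal likelihood. Half the number of parameters has to be replaced by a coefficient $\lambda$ that depends on the singularities of the Kullback information [15]. The Newton diagram always gives an upper bound of $\lambda$, and the bound is exact under a non-degeneracy condition [14].

Yamazaki, Aoyagi and Watanabe [16] removed degenerate faces of the form $(\zeta+h(w))^2$ by substitutions, and obtained $\lambda=3/4$ for a mixture of two binomial distributions. They pointed out that a face $(\zeta_1\zeta_2+\zeta_3\zeta_4+\cdots)^2$ cannot be removed in this way, and asked for an algorithm that does not need their condition on the faces. This raises two questions. How close to $\lambda$ can any change of coordinates bring the diagram? Is the squared quadratic form really the main obstacle?

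For two parameters, suitable coordinates always give $\lambda$ [14], [10], [2], and this has recently been made effective [13]. For three or more parameters the statement is false [14], [3]. Collins, Greenleaf and Pramanik [3] recover $\lambda$ by allowing fractional power series on horn-shaped regions. For ordinary coordinates, the general estimate is the elementary factor $d$ in (3) below. A proposition of Pukhlikov [11] on isolated non-log-canonical points amounts, in that setting, to the factor $(d+1)/2$. We know of no earlier sharp estimate for analytic coordinates when $d\ge3$.

In this paper, we answer both questions for analytic Kullback informations at interior true parameters with a positive prior. We propose an algorithm that achieves the factor $d/2$ with no condition on the faces (Theorem 1). We prove that only a quadratic form can push the factor above $(d+2)/3$ (Theorem 2). We then construct machines on which no analytic coordinates do better than $d/2$, or than the bound of Theorem 2 for rank at least four (Theorem 3). The machines are simple, and most of the work lies in proving that nothing is worse.

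## 2. Bayesian Learning and Log Canonical Thresholds

In this section, we fix the setting and state the known results that we use.

Let $p(x|w)$ be a learning machine with $w\in\mathbb R^d$, and let $q(x)=p(x|0)$ be the true distribution. We assume that the Kullback information
$$H(w)=\int q(x)\log\frac{q(x)}{p(x|w)}dx$$
is real analytic and not identically zero near the origin, and that the prior is smooth and positive there. Put
$$\lambda=\lambda(H)=\sup\{t\,;\ |H|^{-t}\text{ is integrable near }0\in\mathbb R^d\}.$$
Under the standard conditions of [15], the average stochastic complexity of $n$ samples is
$$F(n)=\lambda\log n+O(\log\log n)$$
when the origin is the only true parameter. In general, one takes the least local coefficient over the true parameters.

We also work over the complex numbers. For a holomorphic germ $f$, put
$$c(f)=\sup\{t\,;\ |f|^{-2t}\text{ is integrable near }0\in\mathbb C^d\}.$$
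Let $B$ be a $\mathbb Q$-divisor on a smooth complex variety, given locally by $\sum b_i\,\mathrm{div}(g_i)$. Write $|B|=\prod|g_i|^{b_i}$. Let $N(B)$ be the Zariski closed set where $|B|^{-2}$ is not locally integrable, that is, the non-klt locus.

**(F1)** If $f$ is real analytic, then $c(f)\le\lambda(f)$. Both numbers are minima over the divisors of a resolution defined over $\mathbb R$, and $\lambda$ uses only the divisors with real points; see [12].

**(F2)** Restricting $f$ to a submanifold through the origin does not increase $c(f)$. If $\tilde f$ is the Taylor polynomial of degree $k$, then $c(\tilde f)\le c(f)+d/(k+1)$ [5, Proposition 2.2 and Theorem 2.9].

**(F3)** If $B$ is effective and $p\in N(B)$, then $\mathrm{mult}_pB\ge1$ [7, Proposition 9.5.13].

**(F4)** Let $B$ be effective, let $S$ be a smooth hypersurface not contained in its support, and let $0\le\theta<1$ be rational. Suppose that $g$ is regular on $S$ near $p$ and that $|g|^2|B|^{-2}$ is integrable near $p$ in $S$. Then $g$ has a local extension $G$ such that $|G|^2|B+\theta S|^{-2}$ is integrable near $p$ [7, Theorem 9.5.1].

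**(F5)** If $T$ is an intersection of general members of a base-point-free linear system, then $N(B|_T)=N(B)\cap T$. Here $B$ need not be effective. This is Bertini's theorem applied on a log resolution of $B$.

**(F6)** Let $\pi:L'\to L$ be a proper birational morphism of smooth varieties, and let $\Delta$ be an effective $\mathbb Q$-divisor on $L$. Then $N(\pi^*\Delta-K_{L'/L})$ meets each fiber of $\pi$ in a connected set. This is the Kollár–Shokurov connectedness theorem [6, Theorem 5.48].

## 3. Newton Diagram and Change of Coordinates

In this section, we define the value that is read from the Newton diagram.

For $f=\sum c_vw^v$ and a vector $a$ of positive weights, put
$$l_f(a)=\min\{\langle v,a\rangle\,;\ c_v\ne0\}.$$
We omit $f$ when it is clear. The sum of the terms attaining the minimum is the *face polynomial* of $a$. The number $l_f(a)$ is the largest $l$ such that $f(\tau^{a_1}w_1,\dots,\tau^{a_d}w_d)=O(\tau^l)$ as $\tau\downarrow0$ for every $w$. Hence
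$$|f|\le C|g|\quad\Longrightarrow\quad l_f(a)\ge l_g(a).\tag{1}$$

**Definition 1** *The Newton value of $H$ is*
$$\lambda_N(H)=\inf_a\frac{a_1+\cdots+a_d}{l_H(a)}.\tag{2}$$
*Its infimum over all real analytic coordinate systems centered at the origin is denoted by $\lambda_*(H)$.*

Thus $1/\lambda_N$ is the Newton distance and $1/\lambda_*$ is Varchenko's height. By (1), replacing $H$ by a comparable function, as in [16], changes neither number. Let $m$ be the order of $H$ at the origin, and let $H_j$ be its homogeneous part of degree $j$. It is well known that
$$1/m\le\lambda\le\lambda_*\le\lambda_N\le d/m.\tag{3}$$

**Example 1** *For $H=(w_1+w_2^2+\cdots+w_d^2)^2$, we have $\lambda_N=(d+1)/4$. Taking the expression in parentheses as a coordinate gives $\lambda_*=\lambda=1/2$.*

**Definition 2** *If $H_m$ is divisible by $Q^k$, where $Q$ is a real quadratic form of rank at least three and $k>m/3$, we put $\rho(H)=\mathrm{rank}\,Q$. Otherwise we put $\rho(H)=0$.*

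Such a $Q$ is irreducible over $\mathbb C$, so comparing degrees shows that it is unique up to a constant.

## 4. Main Results

In this section, we prove two upper bounds of $\lambda_*/\lambda$ and then construct the worst machines. The upper bounds hold for every nonzero real analytic germ that vanishes at the origin, whatever its sign.

### 4.1. Proposed Algorithm

We replace the square in [16] by a factor whose multiplicity exceeds half the order. Fix an integer $D\ge1$.

**Algorithm 1** *(Step 1) Choose linear coordinates $w=(z,\zeta)\in\mathbb R^{d-1}\times\mathbb R$ in which $H_m$ contains the monomial $\zeta^m$. Set $k=1$.*

*(Step 2) Test whether the face polynomial of $(1,\dots,1,k)$ is divisible by $(\zeta+h(z))^\mu$, where $\mu>m/2$ and $h$ is a real form of degree $k$, possibly zero. If so, take $\zeta+h(z)$ as the new $\zeta$. If not, stop.*

*(Step 3) If $k=D$, stop. Otherwise increase $k$ by one and return to (Step 2).*

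The monomial $\zeta^m$ is present throughout. Each of these face polynomials therefore has degree at most $m$ in $\zeta$, and $h$ is unique. The substitutions together form one substitution of degree at most $D$.

**Theorem 1** *For $d\ge2$, the coordinates returned by Algorithm 1 satisfy*
$$\lambda\le\lambda_N\le\max\Big\{\frac d2,\ \frac{d+D}{D+1}\Big\}\,\lambda .$$
*The factor is $d/2$ if $d\ge4$ and $D=2$, or if $d=3$ and $D=3$.*

We begin with two variables, following the root-cluster method of [14], [10]. Let $g(e,y)$ be a holomorphic germ such that both $g$ and $g(0,y)$ have order $m$. Up to a unit, $g=\prod_{j=1}^m(y-y_j(e))$, where the $y_j$ are Puiseux series of order at least one. For a Puiseux series $P$, put
$$\psi_P(\sigma)=\sum_{j=1}^m\min\{\sigma,\ \mathrm{ord}(y_j-P)\}.$$
Then $\psi_0(\sigma)=l_g(1,\sigma)$, and $\psi_P(\sigma)=\psi_0(\sigma)$ whenever $\mathrm{ord}\,P\ge\sigma$.

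**Lemma 1** *Let $b\in\{1,2\}$ and $0<t'<t<2/m$. Assume that $|e|^{2b-2}|g|^{-2t'}$ is not integrable near the origin. Then there are $s>1$ and a polynomial $P$ with $P(0)=0$ such that:*

*(a) more than $1/t$ of the roots satisfy $\mathrm{ord}(y_j-P)\ge s$;*

*(b) $t\psi_P(s)=b+s$, and $t\psi_P(\sigma)<b+\sigma$ for $0<\sigma<s$.*

**(Proof of Lemma 1)** Suppose that $t\psi_{y_i}(\sigma)\le b+\sigma$ for all $i$ and all $\sigma>0$. Given a small $(e,y)$, let $y_i(e)$ be the root nearest to $y$, and write $|y-y_i|=|e|^\sigma$. Since $|y-y_j|\ge\max\{|y-y_i|,|y_i-y_j|/2\}$, we have
$$|g|^t\ge C|e|^{t\psi_{y_i}(\sigma)}\ge C|e|^b|y-y_i|.$$
With $\theta=t'/t<1$, the integrand is then at most a constant times
$$\sum_i|e|^{2b(1-\theta)-2}\,|y-y_i(e)|^{-2\theta}.$$
This is integrable, which is a contradiction.

Hence, for some $i$, the equation $t\psi_{y_i}(\sigma)=b+\sigma$ has a least positive solution $s$. For $\sigma\le1$ the left side is $tm\sigma<b+\sigma$, so $s>1$. The piecewise linear function $t\psi_{y_i}(\sigma)-\sigma$ has positive left derivative at $s$. Thus more than $1/t$ roots satisfy $\mathrm{ord}(y_j-y_i)\ge s$.

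Let $P$ be the sum of the terms of $y_i$ with exponent less than $s$. Since $1/t>m/2$, more than half of the roots have this truncation. Monodromy permutes the roots, so it fixes $P$, and $P$ is a polynomial. Finally, $\psi_P=\psi_{y_i}$ on $(0,s]$. **(End of Proof)**

The next lemma shows that the polynomial found on one general plane comes from a substitution on the whole space.

**Lemma 2** *Let $f$ be real analytic of order $m$, with $c(f)<t<2/m$. In the coordinates returned by Algorithm 1, $f_m$ is divisible by $\zeta^\mu$ for some $\mu>m/2$. Moreover, either*
$$t\,l(1,\dots,1,\sigma)=1+\sigma\quad\text{for some }\sigma\in(1,D+1],$$
*or $t\,l(1,\dots,1,D+1)\ge D+1$.*

**(Proof of Lemma 2)** Run the algorithm. Write each function occurring in the run as $\sum f_{ij}(z)\zeta^j$, with $f_{ij}$ homogeneous of degree $i$. Choose $\xi\in\mathbb C^{d-1}$ at which no nonzero $f_{ij}$ vanishes. Require also that, at $z=\xi$, the distinct irreducible factors of each face polynomial in the run keep their degrees in $\zeta$, have simple roots, and share no root. Only countably many proper algebraic sets are excluded.

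Put $g(e,y)=f(e\xi,y)$. At every stage, $l_g(1,\sigma)=l_f(1,\dots,1,\sigma)$. By (F2), Lemma 1 applies after (Step 1) with $b=1$, and gives $s$ and $P$. A substitution adds $h(e\xi)$ to every root. We add it to $P$ as well, which preserves (a) and (b).

We claim that, for each integer $k\le D$ with $k<s$, the $k$-th test succeeds and leaves $\mathrm{ord}\,P\ge k+1$. By induction, $\mathrm{ord}\,P\ge k$ before the test. Let $\Phi$ be the face polynomial and $l$ its weighted degree. Then $l=\psi_P(k)$, so (b) gives $tl<k+1$.

The roots of $\Phi(\xi,y)$ are the coefficients of $e^k$ in those $y_j$ whose order is at least $k$. By (a), the coefficient $P_k$ of $e^k$ in $P$ is a root of multiplicity $\mu>1/t>m/2$. By the choice of $\xi$, there is an irreducible $G$ such that $G^\mu$ divides $\Phi$ and $G(\xi,P_k)=0$.

The polynomial $G$ is weighted homogeneous. Since $\mu>m/2$, it has the form $A(z)\zeta+h(z)$ with $A\ne0$. Its weighted degree satisfies
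$$k+\deg A\le l/\mu<tl<k+1.$$
Hence $A$ is constant, say $A=1$. The complex conjugate of $G$ also has multiplicity $\mu>m/2$, so $h$ is real. The test succeeds, and $h(\xi)=-P_k$ proves the claim.

The case $k=1$ gives the assertion about $f_m$. Now put $\sigma=\min\{s,D+1\}$. Any later substitution has degree at least $\sigma$, so $\mathrm{ord}\,P\ge\sigma$ at the end. Thus $l(1,\dots,1,\sigma)=\psi_P(\sigma)$. If $\sigma=s$, use (b). Otherwise (a) gives $t\psi_P(D+1)\ge D+1$. **(End of Proof)**

**(Proof of Theorem 1)** If $\lambda m\ge2$, then $\lambda_N\le d/m\le d\lambda/2$. Otherwise take $\lambda<t<2/m$. By (F1), Lemma 2 and (2), either
$$\lambda_N\le t\,\frac{d-1+\sigma}{1+\sigma}\le t\,\frac d2\qquad\text{or}\qquad\lambda_N\le t\,\frac{d+D}{D+1}.$$
The coordinates do not depend on $t$, so we let $t\downarrow\lambda$. **(End of Proof)**

### 4.2. The Role of Quadratic Forms

The next theorem shows that, unless a quadratic form is present, the factor drops from $d/2$ to about $d/3$.

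**Theorem 2** *Let $d\ge3$ and $\rho=\rho(H)$. After linear changes and at most one substitution $\zeta'=\zeta+h(z)$ with $h$ quadratic, $l_H(a)\ge3/\lambda$ holds for one of the following vectors:*

*(i) $a=(1,\dots,1,3)$;*

*(ii) $a=(1,\dots,1,2,2)$;*

*(iii) $a=(\frac32,\dots,\frac32,1,\dots,1)$, with $\rho\ge3$ entries equal to $\frac32$.*

*Consequently,*
$$\lambda_*\le\frac{2d+\max\{\rho,4\}}6\,\lambda .\tag{4}$$

We cut by a general three-dimensional subspace and apply the connectedness theorem. This way of producing a linear subspace in an exceptional divisor comes from birational rigidity [4], [11], [1].

Let $\pi:X\to\mathbb C^d$ be the blow-up of the origin. Let $E=\mathbb P^{d-1}$ be its exceptional divisor, with local equation $e$. For a real polynomial $f$ of order $m$ and a rational number $t_0$, put
$$B=t_0\,\mathrm{div}(f\circ\pi)-2E,\qquad Z=N(B)\cap E.$$
Thus $Z$ consists of the points of $E$ near which $|e|^4|f\circ\pi|^{-2t_0}$ is not integrable. It is invariant under complex conjugation.

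**Lemma 3** *Assume that $d\ge3$ and $c(f)<t_0<3/m$.*

*(a) If $p\in Z$, then $t_0\,\mathrm{mult}_pf_m\ge1$.*

*(b) If $p\in Z$ and $t_0m\ge2$, then $t_0(j+\mathrm{mult}_pf_j)\ge3$ for all $j$.*

*(c) Either $Z$ contains a linear subspace of codimension two defined over $\mathbb R$, or $\rho(f)\ge3$ and $Z$ contains the quadric $\{Q=0\}$ of Definition 2.*

**(Proof of Lemma 3)** (a) Write $f\circ\pi=e^mf'$, so that $f'|_E$ is a local equation of $\{f_m=0\}$. If $t_0\,\mathrm{mult}_pf_m<1$, then $|f'|^{-2t_0}$ is integrable near $p$ in $E$ by (F3). Apply (F4) to the divisor $t_0\,\mathrm{div}(f')$, with $S=E$, $g=1$ and $\theta=\max\{0,t_0m-2\}$. It gives $p\notin Z$.

(b) Now $B$ is effective, so (F3) gives $t_0\,\mathrm{mult}_p(f\circ\pi)\ge3$. In a standard chart, $f\circ\pi=\sum_je^jf_j$, where the dehomogenized $f_j$ do not involve $e$. Hence $\mathrm{mult}_p(f\circ\pi)\le j+\mathrm{mult}_pf_j$.

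(c) By (a), $Z\ne E$. Suppose first that $Z$ contains an irreducible hypersurface $\{G=0\}$. By (a), $G^k$ divides $f_m$ for some $k\ge1/t_0>m/3$, so $\deg G\le2$. If $G$ is quadratic, its rank is at least three. Comparing degrees shows that it is proportional to its conjugate, so it is the form of Definition 2. If $G$ is linear, $\{G=\bar G=0\}$ contains the required subspace.

Suppose next that $Z$ has codimension at least two. Let $L\subset\mathbb C^d$ be a general three-dimensional subspace and $L'$ its strict transform. Since $K_{L'/L}=2E|_{L'}$, (F5) identifies $Z\cap\mathbb P(L)$ with the part of
$$N\big(\pi^*(t_0\,\mathrm{div}f|_L)-K_{L'/L}\big)$$
lying over the origin. This set is nonempty, because $c(f|_L)<t_0$ by (F2). It is connected by (F6). Being finite, it is one point. Therefore $Z$ has exactly one component of codimension two, and its degree is one. This linear subspace is invariant under conjugation. **(End of Proof)**

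**(Proof of Theorem 2)** If $\lambda m\ge3$, then (ii) holds in any coordinates. Assume $\lambda m<3$. Choose rational numbers $\lambda<t_0<t_1<t$ so close to $\lambda$ that $[3/t,3/\lambda)$ contains no element of $\frac12\mathbb Z$. If $\lambda m<2$, require also $tm<2$. In either case $tm<3$.

Let $f$ be a Taylor polynomial of $H$ of degree greater than $3/\lambda$. By (F1) and (F2), we may take the degree so large that $c(f)<t_0$. The remainder has order greater than $3/\lambda$ in all coordinates, and the weights in (i)–(iii) are at least one and lie in $\frac12\mathbb Z$. It therefore suffices to prove $t\,l_f(a)\ge3$.

*Case 1: $\lambda m\ge2$.* Use Lemma 3 (c). Suppose that $Z$ contains $\{w_{d-1}=w_d=0\}$ in some real linear coordinates. Apply Lemma 3 (b) at a general point of this subspace. Every monomial of $f_j$ then has degree at least $3/t_0-j$ in $(w_{d-1},w_d)$, which gives (ii).

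Suppose instead that $Z$ contains $\{Q=0\}$. By Lemma 3 (b), each nonzero $f_j$ is divisible by $Q^{k_j}$ with $j+k_j\ge3/t_0$. Choose linear coordinates in which $Q$ depends only on the first $\rho$ variables. For the weights (iii),
$$l_{f_j}(a)\ge3k_j+(j-2k_j)\ge3/t_0 .$$

*Case 2: $\lambda m<2$.* Here $B$ is not effective, so Lemma 3 (b) is not available. Apply Algorithm 1 to $f$ with $D=2$, and work in the returned coordinates. By Lemma 2 and the monotonicity of $l$, either (i) holds or
$$t\,l(1,\dots,1,\sigma)=1+\sigma\quad\text{for some }1<\sigma<2.\tag{5}$$
Assume (5). We prove (ii).

By Lemma 2, $f_m$ is $\zeta^\mu$ times a form of degree less than $m/2<1/t_0$. Hence $Z\subset\{\zeta=0\}$ by Lemma 3 (a). By Lemma 3 (c), after a real linear change of $z$ we can write $w=(z',\eta,\zeta)$ with $Z\supset\{\eta=\zeta=0\}$. This change preserves (5).

For general $\xi\in\mathbb C^{d-2}$ and $\beta\in\mathbb C$, put
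$$L=\{(e\xi,\eta,\zeta)\}\cong\mathbb C^3,\qquad S=\{\eta=\beta e^2\}\subset L,\qquad g(e,y)=f(e\xi,\beta e^2,y).$$
Let $L'$ be the strict transform of $L$, and let $p=[\xi:0:0]\in Z$. The linear system on $X$ spanned by the entries of $z'$ is free outside the strict transform of $\{z'=0\}$, which does not contain $p$. So (F5) shows that
$$|e|^4|f\circ\pi|^{-2t_0}\text{ is not integrable near }p\text{ in }L'.\tag{6}$$

We claim that $|e|^2|g|^{-2t_1}$ is not integrable near the origin of $S$. Suppose that it is. Take a rational $\theta\in[0,1)$ with $1-\theta\le t_1-t_0$. By (F4), there is a function $G=e+(\eta-\beta e^2)G_1$ such that
$$|G|^2\,|\eta-\beta e^2|^{-2\theta}\,|f|^{-2t_1}$$
is integrable near the origin of $L$.

Use the chart $\eta=eu_1$, $\zeta=eu_2$ of $L'$, which is centered at $p$ and has real Jacobian $|e|^4$. Near $p$, the function $G$ is $e$ times a unit, and $|\eta-\beta e^2|\le|e|$. Therefore $|e|^{4+2(1-\theta)}|f\circ\pi|^{-2t_1}$ is integrable near $p$. Since $|f\circ\pi|\le C|e|$, we also have $|f\circ\pi|^{t_1-t_0}\le C'|e|^{1-\theta}$. These two statements contradict (6), which proves the claim.

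Now apply Lemma 1 to $g$ with $b=2$ and $t'=t_1$, and obtain $s$ and $P$. The lowest-order part of $g$ is divisible by $y^\mu$, so more than half of the roots have order greater than one. One of them satisfies $\mathrm{ord}(y_j-P)\ge s>1$. As $P$ is a polynomial, $\mathrm{ord}\,P\ge2$. Since $\xi$ and $\beta$ are general,
$$\psi_P(\tau)=\psi_0(\tau)=l(1,\dots,1,2,\tau)\qquad(0<\tau\le2).$$

If $s\le2$, then $t\psi_0(2)\ge t\psi_0(s)=2+s>3$. If $s>2$, more than $1/t$ roots have order at least two, so $t\psi_0$ has slope greater than one on $(0,2)$. Then (5) gives
$$t\psi_0(2)\ge t\psi_0(\sigma)+(2-\sigma)\ge(1+\sigma)+(2-\sigma)=3.$$
Thus (ii) holds.

Finally, the weights in (i) and (ii) sum to $d+2$, and those in (iii) sum to $d+\rho/2$. This gives (4). **(End of Proof)**

### 4.3. Construction of the Worst Machines

For a polynomial $f$ with $f(0)=0$ and an odd integer $M\ge3$, let $p(x|w)$ be the normal distribution on $\mathbb R^{d+1}$ with identity covariance and mean
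$$(f(w),\,w_1^M,\dots,w_d^M).$$
Take the uniform prior on $[-1,1]^d$. This machine is identifiable, so the Newton diagram cannot be improved by moving to another true parameter. Its Kullback information is
$$H(w)=\frac12\Big(f(w)^2+\sum_{i=1}^dw_i^{2M}\Big).\tag{7}$$

**Theorem 3** *Let $d\ge3$.*

*(a) For $2\le R\le d$, take*
$$f=w_1w_2+\sum_{i=3}^Rw_i^2+\sum_{i=R+1}^dw_i^3$$
*in (7). Then $\rho(H)=R$ if $R\ge3$, and $\rho(H)=0$ if $R=2$. Moreover,*
$$\lambda\le\frac12+\frac{d-2}{2M},\qquad\lambda_*\ge\frac{2d+R}{12}.$$

*(b) Take $f=w_1+w_2^2+\cdots+w_d^2$ in (7). Then $\lambda\le\frac12+\frac{d-1}{2M}$, and $\lambda_N\ge(d+1)/4$ in all linear coordinates.*

To treat all coordinate systems at once, we use the following lemma.

**Lemma 4** *Give the coordinates $u_1,\dots,u_k$ positive weights $a_i$ with sum $A$.*

*(a) For any subspace $K$, there is an index set $J$ such that $u_J$ is a coordinate system on $K$, and restricting a polynomial to $K$ does not lower its weighted order. The subspace $K'=\{u_J=0\}$ is a complement of $K$.*

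*(b) Independent linear forms $\ell_1,\dots,\ell_k$ satisfy $\sum_i l_{\ell_i}(a)\le A$. A quadratic form $Q$ of rank $k$ satisfies $k\,l_Q(a)\le2A$. The cubic $C=\sum_i\ell_i^3$ satisfies $k\,l_C(a)\le3A$.*

**(Proof of Lemma 4)** (a) Among the sets $J$ for which $u_J$ is a coordinate system on $K$, choose one of the largest total weight. On $K$, write $u_i=\sum_{j\in J}c_{ij}u_j$ for $i\notin J$. If $c_{ij}\ne0$, we can exchange $j$ for $i$, so $a_j\ge a_i$. Substituting these expressions does not lower the weighted order.

(b) For the first two assertions, take a nonzero term in the determinant of the coefficient matrix. For the third, $\partial_i\partial_jC$ has weighted order at least $l_C(a)-a_i-a_j$. So the Hessian determinant has weighted order at least $k\,l_C(a)-2A$. It is a nonzero multiple of $\prod_i\ell_i$, whose weighted order is at most $A$. **(End of Proof)**

**(Proof of Theorem 3)** (a) The lowest-order part of $H$ is $f_2^2/2$, which gives $\rho(H)$.

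For small $\varepsilon>0$, put $\delta=\varepsilon^{1/M}$ and consider the set
$$\delta/2\le w_2\le\delta,\qquad|w_i|\le\delta/(2d)\ \ (i\ge3),\qquad|f|\le\varepsilon.$$
When the other variables are fixed, $w_1$ ranges over an interval of length at least $2\varepsilon/\delta$ inside $[-\delta,\delta]$. The set thus has volume at least $C\varepsilon^{1+(d-2)/M}$, and $H\le(d+1)\varepsilon^2/2$ on it. This proves the bound of $\lambda$.

Now take arbitrary analytic coordinates $u$ and weights $a$. In these coordinates, $f_2$ still has rank $R$. Let $K$ be its kernel. The nonlinear part of the coordinate change contributes to $f_3$ only through the bilinear form of $f_2$, and this contribution vanishes on $K$. Hence $f_3|_K$ is a sum of cubes of $d-R$ independent linear forms.

Choose $J$ by Lemma 4 (a). The forms $f_2|_{K'}$ and $f_3|_K$ both have weighted order at least $l_f(a)$, and $f_2|_{K'}$ has rank $R$. Lemma 4 (b) gives
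$$\sum_{i\notin J}a_i\ge\frac R2\,l_f(a),\qquad\sum_{i\in J}a_i\ge\frac{d-R}3\,l_f(a).$$
Since $f^2\le2H$, (1) gives $l_H(a)\le2l_f(a)$. Therefore $\sum a_i/l_H(a)\ge(2d+R)/12$.

(b) Consider the set where $|f|\le\varepsilon$ and $|w_i|\le\delta$ for $i\ge2$. Its volume is $2^d\varepsilon\delta^{d-1}$, and $H=O(\varepsilon^2)$ on it. This bounds $\lambda$. In any linear coordinates, let $K=\{f_1=0\}$. Then $f_1|_{K'}\ne0$, and $f_2|_K$ has rank $d-1$. Lemma 4 gives $\sum a_i\ge(1+\frac{d-1}2)\,l_f(a)$, and we conclude as in (a). **(End of Proof)**

Combining the three theorems, we obtain the worst cases.

**Corollary 1** *Let $d\ge3$. Take suprema over the Kullback informations of Section 2, or only over those of identifiable machines.*

*(a) $\sup\lambda_*/\lambda=d/2$. If only linear changes are allowed, the supremum is $(d+1)/2$.*

*(b) For each $4\le\rho\le d$, the supremum of $\lambda_*/\lambda$ subject to $\rho(H)=\rho$ is $(2d+\rho)/6$.*

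*(c) If the Hessian of $H$ at the origin has rank $r\le d-2$, then $\lambda_*-\lambda\le(d-r-2)/4$. This is the supremum for each such $r$. If $r>d-2$, then $\lambda_*=\lambda$.*

**(Proof of Corollary 1)** For (a) and (b), use Theorem 1 with $D=3$ and $D=1$, Theorem 2, and Theorem 3 with $M\to\infty$.

For (c), the splitting lemma gives analytic coordinates in which $H=\zeta_1^2+\cdots+\zeta_r^2+H'$. Here $H'\ge0$ depends on the other $d'=d-r$ variables and has zero Hessian. If $H'=0$ or $d'=1$, then $\lambda_*=\lambda$. Otherwise $H'$ has order at least four, and
$$\lambda(H)=r/2+\lambda(H'),\qquad\lambda_*(H)\le r/2+\lambda_*(H').$$
Theorem 1 with $D\to\infty$ gives $\lambda(H')\ge2\lambda_*(H')/d'$. Together with (3),
$$\lambda_*-\lambda\le\Big(1-\frac2{d'}\Big)\lambda_*(H')\le\frac{d'-2}4.$$

For sharpness we may assume $d'\ge3$. Take the machine of Theorem 3 (a) in $d'$ variables with $R=d'$, and append $r$ new parameters to its mean vector. Then $\lambda\le\frac{r+1}2+\frac{d'-2}{2M}$.

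In arbitrary coordinates, let $K$ be the common kernel of the linear parts of the $r$ new entries. These linear parts are independent on $K'$, and $f_2|_K$ has rank $d'$. By (1), every entry of the mean has weighted order at least $l_H(a)/2$. Lemma 4 gives $\lambda_*\ge r/2+d'/4$. Let $M\to\infty$. **(End of Proof)**

## 5. Discussion & Conclusion

First, we consider the scope of the method of [16]. Its binomial mixture has three parameters, and its Fisher information has rank one at the point analyzed there. By Corollary 1 (c), corank two is the largest for which the best coordinates are guaranteed to give $\lambda$. Each further degenerate direction adds $1/4$ to the worst error. Linear changes leave the factor $(d+1)/2$. For $d\ge4$, one quadratic substitution lowers it to $d/2$, and no analytic change lowers it further. These lower bounds concern changes of coordinates only. They do not apply to blow-ups or to the maps of [3]. Adding squares of new variables is another known device, and McLean and Smith [8] show that it does not always produce non-degeneracy over $\mathbb C$.

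Second, we consider the two kinds of degeneracy distinguished in [16]. Theorem 2 gives that distinction a quantitative form. Once factors $\zeta+h$ of high multiplicity are removed and the linear coordinates are well chosen, a ratio above $(d+2)/3$ forces a quadratic factor of rank at least five in the lowest-order part. This can be checked by factoring one form. One small gap remains: for $\rho\in\{0,3\}$, our bounds place the worst ratio between $(d+1)/3$ and $(d+2)/3$, and we have not determined it in general. We have also not treated boundary parameters, vanishing priors, or the $\log\log n$ term.

Last, we consider model selection. For two parameters, the diagram gives the exact threshold over both the real and the complex numbers [2], [9]. For $d\ge3$, Algorithm 1 with $D=3$ gives the interval $2\lambda_N/d\le\lambda\le\lambda_N$ without any non-degeneracy test, and neither endpoint can be improved in general. If the best Newton value is used in place of $\lambda$, the leading term of the stochastic complexity can be too large by an amount arbitrarily close to $\frac{d-2}4\log n$, and never by more.
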